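# On the Convergence of the Jacobi Iteration for Linear Algebraic Equations with Directed Interval Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Jacobi iteration for the system $\mathbf A\times\mathbf x=\mathbf b$ in directed (Kaucher) interval arithmetic, where $\mathbf A$ is square and has invertible diagonal entries. We attach a number $r$ to $\mathbf A$ and prove that the iteration converges for every right-hand side and every initial approximation if and only if $r<1$. The solution is then unique, and $r$ is the exact worst-case asymptotic rate. The condition covers matrices for which the iteration is not a contraction in any norm. If no entry has end-points of opposite signs, it reduces to $2n$ linear inequalities in $n$ positive weights. For general rational data the condition is coNP-complete, even for ordinary interval matrices. For matrices with unit diagonal whose entries are rational multiples of $1$ and of finitely many fixed rational intervals, we classify the test as polynomial or coNP-complete.

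## 1 Introduction

An *algebraic* (or formal) solution of a linear system with an interval $n\times n$ matrix $\mathbf A$ and an interval vector $\mathbf b$ is a vector $\mathbf x$ of proper or improper intervals such that

$$\mathbf A\times\mathbf x=\mathbf b \tag{1}$$

in Kaucher's arithmetic [6]. Such solutions provide inner estimates of the united, tolerable and controlled solution sets [7], [13]. Let $\mathbf D$ be the diagonal part of $\mathbf A$, let $\mathbf E$ be its off-diagonal part, and let $-_h$ denote the inverse of addition. When the diagonal entries are invertible, one can apply L. Kupriyanova's Jacobi-type iteration [7]

$$\mathbf x^{(k+1)}=\mathbf D^{-1}\times(\mathbf b-_h\mathbf E\times\mathbf x^{(k)}),\qquad k=0,1,\dots \tag{2}$$

S. Markov, E. Popova and Ch. Ullrich [10, Proposition 3.1] proved that (2) converges for all $\mathbf b$ and $\mathbf x^{(0)}$ if $\|\mathbf D^{-1}\|<1$ and $\|\mathbf E\|<1$. Sufficient conditions were studied further in [9], [12], [14]. The weakest one known to us is

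$$\rho(|\mathbf D^{-1}|\,|\mathbf E|)<1, \tag{3}$$

where $\rho$ is the spectral radius and moduli are taken entrywise. It says that the proper projection of $\mathbf A$ is an H-matrix [11], and it follows from componentwise contraction estimates of the kind used by S. Shary [14] for splitting methods.

In ordinary interval arithmetic there is an exact criterion for a related process. By O. Mayer's theorem [1, Chapter 12], $\mathbf x:=\mathbf C\times\mathbf x+\mathbf b$ converges to one limit from all starting vectors if and only if $\rho(|\mathbf C|)<1$. We shall see that conditions on moduli alone do not characterize the convergence of (2). A. Lakeyev [8] showed that solving (1) is NP-hard, which is a different problem from deciding whether (2) converges.

The aims of the present paper are:

i) to define a spectral characteristic $r(\mathbf C)$ of a directed interval matrix and to compute it for several classes of matrices (Section 2);

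ii) to prove, for every $\mathbf A$ with invertible diagonal entries, that $r(\mathbf E\times\mathbf D^{-1})<1$ is *necessary and sufficient* for the convergence of (2) for all $\mathbf b$ and $\mathbf x^{(0)}$, and that this number is then the exact worst-case asymptotic rate (Proposition 3.1, the main result);

iii) to show that the criterion goes beyond (3) and beyond contraction in any norm (Examples 3.1 and 3.2);

iv) to give an algorithm with a guaranteed error bound, and to determine the complexity of the convergence test for rational data (Sections 4 and 5).

## 2 Directed interval arithmetic

We keep the notation of [10]. The set $D$ consists of all pairs $\mathbf a=[a^-,a^+]$ of real numbers. Such an interval is proper if $a^-\le a^+$, improper if $a^->a^+$, degenerate (real) if $a^-=a^+$, and symmetric if $a^-=-a^+$. Its dual is $\overline{\mathbf a}=[a^+,a^-]$, and $\|\mathbf a\|=\max\{|a^-|,|a^+|\}$. Put

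$$\mathcal T=\{\mathbf a\mid a^-a^+\le0\},\qquad \mathcal T^*=\{\mathbf a\mid a^-a^+<0\}.$$

The operations $+$ and $-_h$ act separately on the two end-points. Multiplication is commutative and associative, and $\overline{\mathbf a\times\mathbf b}=\overline{\mathbf a}\times\overline{\mathbf b}$. The invertible intervals are those outside $\mathcal T$, with inverse $1/\overline{\mathbf a}=[1/a^-,1/a^+]$ [6]. For a matrix, $\overline{\mathbf C}=(\overline{\mathbf c}_{ij})$ and $|\mathbf C|=(\|\mathbf c_{ij}\|)$. Vectors carry the maximum norm and matrices the row-sum norm.

Following Shary [13], we give an interval $\mathbf x$ the coordinates $(u,v)=(x^+,-x^-)$. A vector $\mathbf x\in D^n$ becomes a point $x\in R^{2n}$, written with a light letter, whose components $x_j$ lie in $R^2$. Then $-_h$ becomes ordinary subtraction and inclusion becomes the coordinatewise order $\le$. The vector of ones is denoted by $\mathbb 1$.

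For $\mathbf c\in D$ let $\alpha=\max\{c^+,0\}$ and $\beta=\max\{-c^-,0\}$, and define

$$m(\mathbf c)=\max\{\alpha,\beta\},\qquad \omega(\mathbf c)=\alpha+\beta,$$

$$g_{\mathbf c}(u,v)=\big(\max\{\alpha u,\beta v,0\},\ \max\{\beta u,\alpha v,0\}\big).$$

Lakeyev's formula for Kaucher's product ([8]; see [14, Proposition 1]) states that

$$\mathbf c\times\mathbf x\quad\text{has the coordinates}\quad g_{\mathbf c}(x)-g_{\overline{\mathbf c}}(-x). \tag{4}$$

Kaucher's product is also the one adopted in [10], although formula (6) there, as printed, differs from it for improper factors from $\mathcal T^*$. By (4), $\mathbf c\times[-1,1]=m(\mathbf c)[-1,1]$, so associativity gives $m(\mathbf a\times\mathbf c)=m(\mathbf a)m(\mathbf c)$.

Fix $\mathbf C\in D^{n\times n}$. Let $F$ and $\overline F$ be the maps of $R^{2n}$ that represent multiplication by $\mathbf C$ and $\overline{\mathbf C}$. By (4) they are Lipschitz, order preserving and positively homogeneous. On the nonnegative orthant their coordinates are sums of maxima of linear forms with nonnegative coefficients, so both maps are subadditive there. Call $p,q\ge0$ *disjoint* if no coordinate is positive in both. Then (4) gives

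$$F(p-q)=F(p)-\overline F(q)\qquad\text{for disjoint }p,q\ge 0. \tag{5}$$

For $\xi\in R^n$, $\xi\ge0$, let $\widehat\xi\in R^{2n}$ have the components $(\xi_j,\xi_j)$. With $M=(m(\mathbf c_{ij}))$ and $\overline M=(m(\overline{\mathbf c}_{ij}))$ we have

$$F(\widehat\xi)=\widehat{M\xi},\qquad \overline F(\widehat\xi)=\widehat{\overline M\xi}. \tag{6}$$

Put $\Phi(p,q)=F(p)+\overline F(q)$. By analogy with the Collatz–Wielandt formula, define

$$r(\mathbf C)=\max\{\lambda\ge0\mid \Phi(p,q)\ge\lambda(p+q)\ \text{ for some }p,q\ge0,\ p+q\ne0\}. \tag{7}$$

The maximum exists by compactness, since we may take $\|p+q\|=1$. In interval terms, $r(\mathbf C)$ is the largest $\lambda$ for which

$$\mathbf C\times\mathbf p+\overline{\mathbf C}\times\mathbf q\ \supseteq\ \lambda(\mathbf p+\mathbf q)$$

has a nontrivial solution in proper interval vectors $\mathbf p,\mathbf q$ containing zero. Interchanging $p$ and $q$ shows that $r(\overline{\mathbf C})=r(\mathbf C)$.

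For nonnegative square matrices $P,Q$ of equal size, a *mixture* is a matrix whose $j$-th column, for each $j$, is the $j$-th column of $P$ or of $Q$. Let $\mu(P,Q)$ be the largest spectral radius of a mixture. The next statement is known from the theory of matrices with independent columns [3]. We include the usual policy-iteration proof.

**Proposition 2.1** *Let $\lambda>0$. Then $\mu(P,Q)<\lambda$ if and only if some $w>0$ satisfies $w^TP<\lambda w^T$ and $w^TQ<\lambda w^T$. Consequently, if $Pp+Qq\ge\lambda(p+q)$ with $p,q\ge0$ and $p+q\neq0$, then $\mu(P,Q)\ge\lambda$.*

**Proof.** Such a $w$ satisfies $w^TB<\lambda w^T$ for every mixture $B$, so $\rho(B)<\lambda$.

Conversely, let $\mu(P,Q)<\lambda$. For each mixture put $w_B^T=\mathbb 1^T(\lambda I-B)^{-1}>0$, and choose $B$ with $w_B^T\mathbb 1$ maximal. Let $B'$ be a mixture that maximizes every entry of $w_B^TB'$, and put $d^T=w_B^T(B'-B)\ge0$. Then

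$$w_{B'}^T-w_B^T=d^T(\lambda I-B')^{-1}\ge d^T/\lambda,$$

so $d=0$ by maximality. Hence $w_B^TP$ and $w_B^TQ$ are at most $w_B^TB=\lambda w_B^T-\mathbb 1^T$.

The last assertion follows by contradiction, on multiplying the given inequality by $w^T$. □

**Proposition 2.2** *The maximum in (7) is attained at a disjoint pair.*

**Proof.** Let $p,q$ attain it. In each maximum occurring in $F(p)$ and $\overline F(q)$, select a linear form that attains that maximum. This gives nonnegative matrices $P,Q$ with $Pp+Qq=\Phi(p,q)$, such that $Pz\le F(z)$ and $Qz\le\overline F(z)$ for all $z\ge0$. By Proposition 2.1 some mixture $B$ has $\rho(B)\ge r(\mathbf C)$. Split a Perron vector $z\ge0$ of $B$ into disjoint parts $\tilde p,\tilde q$, according to the origin of the columns of $B$. Then $\Phi(\tilde p,\tilde q)\ge Bz\ge r(\mathbf C)z$. □

**Proposition 2.3** *Let $r_0=\mu(M,\overline M)$. Then*

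$$r_0\le r(\mathbf C)\le\rho(|\mathbf C|)\le 2r_0. \tag{8}$$

*Moreover:*

*i) if no entry of $\mathbf C$ lies in $\mathcal T^*$, then $r(\mathbf C)=r_0$;*

*ii) if in each column the nondegenerate entries are all proper, all improper, or all symmetric, then $r(\mathbf C)=\rho(|\mathbf C|)$.*

**Proof.** Split a Perron vector of an extremal mixture of $M,\overline M$ as $\xi+\eta$, according to the origin of the columns. By (6), $\Phi(\widehat\xi,\widehat\eta)=r_0(\widehat\xi+\widehat\eta)$. This proves the first inequality.

Let $p_j,q_j\ge0$. For $\mathbf c\notin\mathcal T^*$ we have, up to an interchange of the two coordinates,

$$g_{\mathbf c}(p_j)+g_{\overline{\mathbf c}}(q_j)=m(\mathbf c)p_j+m(\overline{\mathbf c})q_j. \tag{9}$$

For $\mathbf c\in\mathcal T^*$ one of $g_{\mathbf c},g_{\overline{\mathbf c}}$ vanishes. In both cases the left side of (9) has norm at most $\|\mathbf c\|\,\|p_j+q_j\|$. Thus, if $p,q$ attain (7), the vector $\zeta=(\|p_j+q_j\|)_j\ne0$ satisfies $|\mathbf C|\zeta\ge r(\mathbf C)\zeta$. This proves the second inequality.

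For $\lambda>r_0$, Proposition 2.1 gives $w>0$ with $w^T|\mathbf C|\le w^T(M+\overline M)<2\lambda w^T$. This proves the third.

For i), let $p,q$ attain (7), and let $\xi_j,\eta_j$ be the coordinate sums of $p_j,q_j$. By (9), $M\xi+\overline M\eta\ge r(\mathbf C)(\xi+\eta)$. Hence $r_0\ge r(\mathbf C)$ by Proposition 2.1.

For ii), let $\xi$ be a Perron vector of $|\mathbf C|$. According to the three possible types of column $j$, take $p_j=(\xi_j,\xi_j)$, $(0,0)$ or $(\xi_j,0)$, and put $q=\widehat\xi-p$. In each case

$$g_{\mathbf c_{ij}}(p_j)+g_{\overline{\mathbf c}_{ij}}(q_j)=\|\mathbf c_{ij}\|(\xi_j,\xi_j)\quad\text{for all }i.$$

Therefore $\Phi(p,q)=\rho(|\mathbf C|)(p+q)$. □

The next two propositions take the place of the contraction estimate used in [10].

**Proposition 2.4** *For every $\theta>r(\mathbf C)$ there is $\gamma\in(0,\theta]$ such that, whenever $l\le h$, some coordinate of*

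$$\theta(h-l)-(F(h)-F(l))$$

*is at least $\gamma\|h-l\|$.*

**Proof.** Write $h=h'-h''$ and $l=l'-l''$ as differences of positive and negative parts. Then $p=h'-l'$ and $q=l''-h''$ are nonnegative, and $p+q=h-l$. By (5) and subadditivity,

$$F(h)-F(l)=F(h')-F(l')+\overline F(l'')-\overline F(h'')\le\Phi(p,q).$$

The largest coordinate of $\theta(p+q)-\Phi(p,q)$ is a continuous function of $(p,q)$. By (7) it is positive on the compact set $p,q\ge0$, $\|p+q\|=1$, and it is at most $\theta$ there. Let $\gamma$ be its minimum on this set, and use homogeneity. □

**Proposition 2.5** *Let $\theta$ and $\gamma$ be as in Proposition 2.4, and put $K=2\theta/\gamma$. For every $y\in R^{2n}$ and $s>0$ there are $f,h\ge s\mathbb 1$ with $\|f+h\|\le Ks$ and*

$$F(y+h)-F(y)\le\theta f,\qquad F(y)-F(y-f)\le\theta h. \tag{10}$$

**Proof.** Since $r_0<\theta$, Proposition 2.1 gives $w>0$ such that

$$(w^T,w^T)B<\theta(w^T,w^T),\qquad B=\begin{pmatrix}0&\overline M\\ M&0\end{pmatrix}.$$

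Hence $\rho(B)<\theta$, and there are $\xi,\eta>0$ with

$$\theta\xi=\overline M\eta+\mathbb 1,\qquad \theta\eta=M\xi+\mathbb 1. \tag{11}$$

Put $\Delta(e)=F(y+e)-F(y)$ and

$$\Gamma(f,h)=\big(s\mathbb 1+\Delta(h)/\theta,\ \ s\mathbb 1-\Delta(-f)/\theta\big).$$

This map is continuous and order preserving, and $\Gamma(0,0)=(s\mathbb 1,s\mathbb 1)$. Since $F$ is Lipschitz, $\|\Delta(e)-F(e)\|\le c$ for some $c$ independent of $e$. By (5), (6) and (11), for $t>0$,

$$\Delta(t\widehat\xi)\le\theta t\widehat\eta-(t-c)\mathbb 1,\qquad -\Delta(-t\widehat\eta)\le\theta t\widehat\xi-(t-c)\mathbb 1.$$

Thus $\Gamma(t\widehat\eta,t\widehat\xi)\le(t\widehat\eta,t\widehat\xi)$ for $t=c+\theta s$. The iterates of $\Gamma$ from $(0,0)$ therefore increase to a fixed point $(f,h)$. It satisfies $f,h\ge s\mathbb 1$ and (10). Adding the two fixed-point equations gives

$$\theta(f+h)-\big(F(y+h)-F(y-f)\big)=2\theta s\mathbb 1.$$

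By Proposition 2.4, $\gamma\|f+h\|\le2\theta s$. □

## 3 Applications to the iterative solution of interval algebraic systems

For $\mathbf A\in D^{n\times n}$ with all $\mathbf a_{jj}\notin\mathcal T$, let $\mathbf C=\mathbf E\times\mathbf D^{-1}$, that is,

$$\mathbf c_{jj}=0,\qquad \mathbf c_{ij}=\mathbf a_{ij}\times(1/\overline{\mathbf a}_{jj})\quad(i\ne j). \tag{12}$$

**Proposition 3.1** *Let $\mathbf A\in D^{n\times n}$ have $\mathbf a_{jj}\notin\mathcal T$ for all $j$, and let $r=r(\mathbf C)$. Method (2) converges for all $\mathbf b,\mathbf x^{(0)}\in D^n$ if and only if $r<1$. More precisely:*

*i) If $r<1$, then (1) has exactly one solution $\mathbf x^*$ for each $\mathbf b$. For every $\lambda\in(r,1)$ there is a constant $K_\lambda$, depending only on $\mathbf A$ and $\lambda$, such that*

$$\|\mathbf x^{(k)}-_h\mathbf x^*\|\le K_\lambda\,\lambda^k\,\|\mathbf x^{(0)}-_h\mathbf x^*\|\qquad\text{for all }\mathbf b,\ \mathbf x^{(0)},\ k.$$

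*ii) Whatever the value of $r$, there are $\mathbf b$, a solution $\mathbf x^*$ of (1), an initial approximation and $c>0$ such that*

$$\|\mathbf x^{(k)}-_h\mathbf x^*\|\ge c\,\min\{r,1\}^k\qquad\text{for all }k\ge1.$$

*If $r\ge1$, this sequence has no limit.*

**Proof.** The substitution $\mathbf y=\mathbf D\times\mathbf x$ and its inverse $\mathbf x=\mathbf D^{-1}\times\mathbf y$ are Lipschitz, with constants depending only on $\mathbf A$. By associativity, (2) becomes

$$y^{(k+1)}=T(y^{(k)}),\qquad T(y)=b-F(y).$$

Since $\mathbf A\times\mathbf x=\mathbf D\times\mathbf x+\mathbf E\times\mathbf x$, the fixed points of $T$ correspond to the solutions of (1). It suffices to prove the assertions for the order-reversing map $T$. Given a fixed point $y^*$, we write

$$e^{(k)}=y^{(k)}-y^*,\qquad \Delta(e)=F(y^*+e)-F(y^*),$$

so that $e^{(k+1)}=-\Delta(e^{(k)})$.

*Proof of ii).* Take disjoint $p,q$ from Proposition 2.2. Put $z=p+q$, $y^*=p-q$ and $b=y^*+F(y^*)$. For $|t|\le1$ we have $y^*+tz=(1+t)p-(1-t)q$, so (5) gives $\Delta(tz)=t\Phi(p,q)$.

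Let $\lambda=\min\{r,1\}$ and $0\le t\le1$. By monotonicity, $e\ge tz$ implies $-\Delta(e)\le-\lambda tz$, and $e\le-tz$ implies $-\Delta(e)\ge\lambda tz$. Starting from $e^{(0)}=z$, we obtain

$$(-1)^ke^{(k)}\ge\lambda^kz\qquad\text{for all }k.$$

Since $z\ge0$ and $z\ne0$, both claims follow.

*Proof of i).* Fix $\theta$ with $r<\theta<\lambda<1$, and take $\gamma,K$ from Propositions 2.4 and 2.5. All constants introduced below depend only on $\mathbf C,\theta,\lambda$.

*Step 1: existence.* Apply Proposition 2.5 with $y=0$ and $(1-\theta)s\ge\|b\|$. For $-f\le y\le h$ we get

$$-f\le b-\theta f\le T(y)\le b+\theta h\le h.$$

By Brouwer's theorem, $T$ has a fixed point $y^*$.

*Step 2: convergence at some uniform rate.* We use the classical two-sided iteration for order-reversing maps [4]. Let $s=\|e^{(0)}\|>0$, and take $f,h$ from Proposition 2.5 with $y=y^*$. Define

$$l^{(0)}=y^*-f,\quad h^{(0)}=y^*+h,\quad l^{(k+1)}=T(h^{(k)}),\quad h^{(k+1)}=T(l^{(k)}),$$

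and let $B_k=\{y\mid l^{(k)}\le y\le h^{(k)}\}$. By (10), $B_1\subseteq B_0$. Induction gives

$$y^*,y^{(k)}\in B_k,\qquad T(B_k)\subseteq B_{k+1}\subseteq B_k. \tag{13}$$

Put $d^{(k)}=h^{(k)}-l^{(k)}$. Then $d^{(k+1)}=F(h^{(k)})-F(l^{(k)})$. The vector $d^{(k)}-d^{(k+1)}$ is nonnegative by (13). By Proposition 2.4 and $\theta<1$, one of its coordinates is at least $\gamma\|d^{(k)}\|$. Hence

$$\mathbb 1^Td^{(k+1)}\le\kappa\,\mathbb 1^Td^{(k)},\qquad \kappa=1-\gamma/(2n)\in(0,1).$$

Also $\mathbb 1^Td^{(0)}\le K_1s$ with $K_1=2nK$. As any iterate may serve as the starting point,

$$\|e^{(k+j)}\|\le K_1\kappa^j\|e^{(k)}\|\qquad(k,j\ge0). \tag{14}$$

This proves convergence. Starting from any other fixed point proves uniqueness.

*Step 3: the rate $\lambda$ at regular indices.* Choose $N\ge1$ with $2K\theta^N\le\lambda^N$, and put

$$\varepsilon=(1-\theta)\theta^N/(4n),\qquad L=1+\max_{i,j}\|\mathbf c_{ij}\|.$$

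By (4), each coordinate of $F$ is a sum of $2n$ terms $\pm\max\{\ell_1,\ell_2,\ell_3\}$, where the $\ell_i$ are linear and $|\ell_i(e)|\le L\|e\|$. The corresponding term of $\Delta(e)$ is

$$\pm\max_i\,(\ell_i(e)-\delta_i),\qquad \delta_i=\max_{i'}\ell_{i'}(y^*)-\ell_i(y^*)\ge0.$$

Call the numbers $\delta_i$ *gaps*. There are at most $12n^2$ of them, and each term has a zero gap. Call an index $k$ *irregular* if some gap $\delta$ satisfies

$$\varepsilon\|e^{(k)}\|<\delta\le2LK\|e^{(k)}\|, \tag{15}$$

and *regular* otherwise. We claim that

$$\|e^{(k+N)}\|\le\lambda^N\|e^{(k)}\|\qquad\text{for regular }k. \tag{16}$$

We may assume that $s=\|e^{(k)}\|>0$. On the ball $\|e\|\le Ks$, a form whose gap exceeds $2LKs$ never attains its maximum, and can be deleted. The remaining gaps are at most $\varepsilon s$. Replacing them by zero gives a positively homogeneous map that differs from $\Delta$ by at most $2n\varepsilon s$ on this ball. Therefore

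$$\|\Delta(te)-t\Delta(e)\|\le4n\varepsilon s\qquad(\|e\|\le Ks,\ 0\le t\le1).$$

Take $f,h$ from Proposition 2.5 for $y^*$ and this $s$. They lie in the ball and satisfy $f,h\ge s\mathbb 1$, so for $0\le t\le1$

$$\Delta(th)\le(\theta t+4n\varepsilon)f,\qquad -\Delta(-tf)\le(\theta t+4n\varepsilon)h.$$

The numbers $t_j=\theta^N+\theta^j(1-\theta^N)$ lie in $[0,1]$ and satisfy $t_0=1$, $t_{j+1}=\theta t_j+4n\varepsilon$. Induction gives $-t_jf\le e^{(k+j)}\le t_jh$. Since $t_N\le2\theta^N$, this proves (16).

*Step 4: there are boundedly many irregular indices.* If the same gap satisfies (15) at $k$ and at $k+j$, then (14) gives $\varepsilon<2LKK_1\kappa^j$. Thus $j\le N_1$ for a constant $N_1$. The number of irregular indices is therefore at most $N_2=12n^2(N_1+1)$.

Divide the first $k$ steps into blocks of length $N$ and a shorter remainder. Use (16) on the full blocks that start at regular indices, and (14) on the other blocks and on the remainder. Since $K_1\ge1$, we obtain

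$$\|e^{(k)}\|\le(K_1\lambda^{-N})^{N_2+1}\lambda^k\|e^{(0)}\|.\qquad\square$$

Since $|\mathbf C|\le|\mathbf E|\,|\mathbf D^{-1}|$, inequality (8) gives

$$r\le\rho(|\mathbf C|)\le\rho(|\mathbf D^{-1}|\,|\mathbf E|)\le\|\mathbf D^{-1}\|\,\|\mathbf E\|.$$

So Proposition 3.1 contains both the theorem of [10] and the sufficiency of (3). It also extends to single-step methods, by the standard nested-box argument [2].

**Corollary 3.1** *Let $\mathbf A$ be as in Proposition 3.1, with $r<1$. Suppose that at each step some of the components are recomputed by (2) from the current vector, and that each component is recomputed infinitely often. Then the process converges to $\mathbf x^*$. In particular, the Gauss–Seidel variant converges for every ordering.*

**Proof.** The substitution $\mathbf y=\mathbf D\times\mathbf x$ acts componentwise, so we may use the boxes of Step 2. By (13), once the process is in $B_k$ it stays there, and it is in $B_{k+1}$ after every component has been recomputed. The boxes shrink to $y^*$. □

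**Corollary 3.2** *Let $\mathbf a_{jj}\notin\mathcal T$ for all $j$. If (2) converges for all $\mathbf b$ and $\mathbf x^{(0)}$, then some $w>0$ satisfies*

$$\sum_{i\ne j}w_i\,m(\mathbf a_{ij})<w_j\,m(\mathbf a_{jj}),\qquad \sum_{i\ne j}w_i\,m(\overline{\mathbf a}_{ij})<w_j\,m(\overline{\mathbf a}_{jj}),\qquad j=1,\dots,n. \tag{17}$$

*If no entry of $\mathbf A$ lies in $\mathcal T^*$, this condition is also sufficient.*

**Proof.** For $i\ne j$, multiplicativity gives $m(\mathbf c_{ij})=m(\mathbf a_{ij})/m(\mathbf a_{jj})$, and likewise for the duals. By Proposition 2.1, (17) is solvable exactly when $r_0<1$. If $\mathbf A$ has no entry in $\mathcal T^*$, then neither has $\mathbf C$. Now apply Propositions 2.3 and 3.1. □

For proper $\mathbf a$, the numbers $m(\mathbf a)$ and $m(\overline{\mathbf a})$ are the largest and smallest moduli of its points. Thus (17) compares largest moduli with largest, and smallest with smallest. Condition (3) requires the smallest diagonal moduli to dominate the largest off-diagonal ones.

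**Example 3.1** Let

$$\mathbf A=\begin{pmatrix}[10,100]&[0,80]&9\\ 9&[10,100]&[0,80]\\ [0,80]&9&[10,100]\end{pmatrix}.$$

The column sums of $M$ are $0.89$ and those of $\overline M$ are $0.9$. Hence $r=r_0=0.9$, and (2) always converges. On the other hand, $\rho(|\mathbf C|)=1.7$ and $\rho(|\mathbf D^{-1}|\,|\mathbf E|)=8.9$. The matrix even contains a singular real matrix: with diagonal entries $10$ and $a_{23}=a_{31}=0$, the determinant is $1729-90a_{12}$.

**Example 3.2** For $t>0$ let

$$\mathbf A=\begin{pmatrix}1&0&[-t,t]\\ [t,0]&1&0\\ [0,t]&t&1\end{pmatrix}.$$

With $z=p+q$, the components of $\Phi(p,q)$ are $t\|p_3\|(1,1)$, $tq_1$ and $t(p_1+z_2)$. If $\Phi(p,q)\ge\lambda z$ with $\lambda>t$, then $z_2\le q_1$, $z_3\le z_1$ and $\lambda\|z_1\|\le t\|z_3\|$. These force $z=0$. The value $\lambda=t$ is attained at $p_1=p_3=(1,1)$, $p_2=0$, $q=0$. Hence $r=t$.

Near a point with $u_1>0>v_1$ and $v_3>u_3>0$, the map $F$ coincides with the linear map

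$$J(u_1,v_1,u_2,v_2,u_3,v_3)=t\,(v_3,\,v_3,\,0,\,v_1,\,u_1+u_2,\,v_2).$$

Let $\Pi$ interchange every $u_j$ with $v_j$. It commutes with $F$, so $\Pi J\Pi$ is also a Jacobian of $F$. Let $\psi>1.3$ be the real root of $\psi^3=\psi+1$. Then $(1,1,1/\psi,0,0,\psi)$ is an eigenvector of $\Pi J$ with eigenvalue $t\psi$.

For $t=0.8$ the product $(\Pi J\Pi)J=(\Pi J)^2$ has spectral radius greater than $1$, so no operator norm is below $1$ on both Jacobians. Thus (2) converges for all data, although its iteration map is not a contraction in any norm on $R^6$.

## 4 Numerical algorithm

The condition $r<1$ admits a finite test. As in the proof of Proposition 2.2, a choice of one linear form in each maximum occurring in $\Phi$ gives nonnegative matrices $P,Q$ with $Pp+Qq\le\Phi(p,q)$. For each pair $p,q\ge0$, some choice gives equality. Therefore $r\ge1$ if and only if, for some choice, the linear system

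$$Pp+Qq\ge p+q,\qquad p,q\ge0,\qquad \mathbb 1^T(p+q)=1 \tag{18}$$

is feasible. For $\mathbf A$ with invertible diagonal entries this leads to the following procedure.

**Numerical Algorithm**

1. Decide whether $r<1$. This is false if (17) has no positive solution. It is true if $\rho(|\mathbf C|)<1$, or if (17) is solvable and no entry lies in $\mathcal T^*$. In the remaining cases use Proposition 2.3 ii) where it applies, and (18) otherwise. Continue only if $r<1$.

2. Solve the real linear system (11) with $\theta=1$. Put $y^{(0)}=\|\mathbf b\|\,\widehat\xi$ and $\mathbf x^{(0)}=\mathbf D^{-1}\times\mathbf y^{(0)}$.

3. Apply (2) until $\|\mathbf x^{(k+1)}-_h\mathbf x^{(k)}\|$ is within the required tolerance.

**Proposition 4.1** *If $r<1$, the iterates of this algorithm satisfy, in exact arithmetic,*

$$\|\mathbf x^{(k+1)}-_h\mathbf x^*\|\le\|\mathbf x^{(k+1)}-_h\mathbf x^{(k)}\|.$$

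**Proof.** By (5), (6) and (11), $T$ maps the box $-\|\mathbf b\|\widehat\eta\le y\le\|\mathbf b\|\widehat\xi$ into itself. The box therefore contains $y^*$, and $y^{(0)}\ge y^*$. Since $T$ reverses the order, $y^*$ lies between any two consecutive iterates. Multiplication by $\mathbf D^{-1}$ preserves the order, so the same holds for $x^*$. □

## 5 Complexity of the convergence test

Let $S$ be a fixed finite set of nondegenerate directed intervals with rational end-points. Denote by $\mathrm{CONV}(S)$ the following problem. The input is a matrix $\mathbf A$ with unit diagonal whose other entries are rational multiples of elements of $S\cup\{1\}$. The question is whether (2) converges for all $\mathbf b$ and $\mathbf x^{(0)}$.

**Proposition 5.1** *The problem $\mathrm{CONV}(S)$ is solvable in polynomial time in each of the following cases:*

*i) $S\cap\mathcal T^*=\emptyset$;*

*ii) the elements of $S$ are all proper or all improper;*

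*iii) the elements of $S$ are all symmetric.*

*For every other $S$ it is coNP-complete.*

**Proof.** Here $\mathbf C=\mathbf E$. The three properties are preserved by multiplication by nonzero reals. In cases i)–iii), Propositions 2.1 and 2.3 therefore reduce the problem to linear programming. For every $S$ the problem is in coNP, since a choice of linear forms that makes (18) feasible certifies $r\ge1$.

Suppose that i)–iii) all fail. We give a reduction from the NP-complete problem MAX CUT [5]: given a graph $(V,\mathcal E)$ with $\mathcal E\ne\emptyset$ and a positive integer $k_0$, is there a cut with at least $k_0$ edges? We construct $\mathbf C$ such that $r(\mathbf C)\ge1$ exactly when the answer is yes.

*Networks.* Regard $\mathbf c_{ij}$ as the label of an arc $j\to i$. A disjoint pair $p,q$ gives node $j$ the *signal* $p_j+q_j=(u,v)\ge0$ and a *state*, which assigns each of its two coordinates to $p$ or to $q$. Two states are *pure* (both coordinates are assigned alike) and two are *mixed*.

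An arc labelled $\mathbf c$ transmits $g_{\mathbf c}(p_j)+g_{\overline{\mathbf c}}(q_j)$, and $\Phi(p,q)_i$ is the sum of the vectors transmitted to $i$. For a fixed state, the transmitted vector is an order-preserving, positively homogeneous function of the signal. Call its coordinate sum its *width*. The definition of $g_{\mathbf c}$ gives the following facts.

(a) The label $1$ transmits $(u,v)$ in every state. Multiplying a label by $-1$ interchanges the transmitted coordinates.

(b) In the two pure states the width is at most $2m(\mathbf c)\max\{u,v\}$ and $2m(\overline{\mathbf c})\max\{u,v\}$, respectively. In the two mixed states it equals $\omega(\mathbf c)u+\omega(\overline{\mathbf c})v$ and $\omega(\overline{\mathbf c})u+\omega(\mathbf c)v$.

(c) From the signal $(1,1)$, the mixed states transmit $(|c^+|,|c^-|)$ and $(|c^-|,|c^+|)$. Every state transmits a vector of norm at most $\|\mathbf c\|$.

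*Choice of labels.* Since $r(\overline{\mathbf C})=r(\mathbf C)$, we may assume that $S$ contains a proper interval $\mathbf a\in\mathcal T^*$. It also contains an improper interval $\mathbf a'$. We have

$$m(\overline{\mathbf a})=\omega(\overline{\mathbf a})=0,\qquad \omega(\mathbf a)>m(\mathbf a)>0,\qquad m(\overline{\mathbf a'})>m(\mathbf a').$$

Put

$$\omega_1=\omega(\mathbf a)+\omega(\mathbf a'),\qquad \omega_2=\omega(\overline{\mathbf a'}),\qquad m_0=\max\{m(\mathbf a)+m(\mathbf a'),\ m(\overline{\mathbf a'})\}.$$

Rescale $\mathbf a$ by a positive rational factor so that the two numbers defining $m_0$ agree. Then $\omega_1+\omega_2>2m_0$. By a small change of this factor, if necessary, we also obtain $\omega_1\ne\omega_2$ while keeping the strict inequality. Finally rescale both intervals so that $\omega_1+\omega_2=2$. Now

$$m_0<1,\qquad \chi:=|\omega_1-\omega_2|/2\in(0,1].$$

A *probe* is a pair of parallel arcs labelled $\mathbf a$ and $\mathbf a'$. By (b), its total width is $u+v\pm\chi(u-v)$ in the mixed states, and at most $2m_0\max\{u,v\}$ in the pure states.

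Since iii) fails, some rational multiple $\mathbf c$ of an element of $S$ has $\|\mathbf c\|=1$ and $|c^+|\ne|c^-|$. Put

$$\sigma=|c^+|+|c^-|,\qquad \delta=\big||c^+|-|c^-|\big|,\qquad \varepsilon=\frac{1-m_0}{4|\mathcal E|},$$

$$W(k)=2|V|+2|\mathcal E|(1+\varepsilon\sigma)+2\chi\varepsilon\delta k.$$

The function $W$ is strictly increasing.

*Construction.* Take nodes $o$ and $o'$, one node for each vertex, and one node for each edge. Introduce:

- an arc labelled $1$ from $o$ to every vertex node and every edge node;
- for each edge $\{i,j\}$, arcs into its node from $i$ and $j$, labelled $\varepsilon\mathbf c$ and $(-\varepsilon)\mathbf c$, respectively;
- a probe from every vertex node and every edge node to $o'$;
- two arcs from $o'$ to $o$, labelled $1/W(k_0)$ and $-1/W(k_0)$.

To remove parallel arcs, subdivide each arc by a new node, keeping the label on the first half and labelling the second half $1$. By (a), this does not change what is transmitted. We obtain in polynomial time a matrix $\mathbf C$ with zero diagonal, and $\mathbf A=I+\mathbf C$ is an instance of $\mathrm{CONV}(S)$.

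Every cycle passes through $o$. Fix all states, give $o$ the signal $(1,1)$, and propagate signals once around the network, giving each other node the sum of the vectors transmitted to it. If the probes have total width $\Omega$, then by (a) the vector returning to $o$ is $(\Omega/W(k_0))(1,1)$. We claim that

$$r(\mathbf C)\ge1\iff \Omega\ge W(k_0)\ \text{ for some choice of states}. \tag{19}$$

If $\Omega\ge W(k_0)$, the propagated signals satisfy $\Phi(p,q)\ge p+q$. Conversely, let $r(\mathbf C)\ge1$. By Proposition 2.2 there is a disjoint pair with $\Phi(p,q)\ge z=p+q\ne0$. Choose states compatible with it. By induction along the arcs, each $z_j$ is at most $\|z_o\|$ times the propagated signal at $j$. Hence $z_o\ne0$ and $\|z_o\|\le\|z_o\|\,\Omega/W(k_0)$. This proves (19).

*The maximum of $\Omega$.* By (c), the signal $(u,v)$ at an edge node has both coordinates in $[1,1+2\varepsilon]$. A pure state gives its probe a width of at most $2m_0(1+2\varepsilon)<2$. Its best state is therefore mixed, and gives the width

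$$u+v+\chi|u-v|\in[2,\ 2+4\varepsilon].$$

The probe of a vertex node has width $2$ in a mixed state and at most $2m_0$ in a pure one. If some vertex node is pure, then

$$\Omega\le2|V|-2(1-m_0)+(2+4\varepsilon)|\mathcal E|<2|V|+2|\mathcal E|<W(0).$$

If all vertex nodes are mixed, their states define a cut, and every cut arises in this way. By (a) and (c), each edge node then has $u+v=2+2\varepsilon\sigma$. Moreover, $|u-v|=2\varepsilon\delta$ if the edge is cut, and $u=v$ otherwise. Thus the maximum of $\Omega$ is $W(k_{\max})$, where $k_{\max}$ is the size of a largest cut. By (19), $r(\mathbf C)\ge1$ if and only if $k_{\max}\ge k_0$. □

**Corollary 5.1** *For rational matrices $\mathbf A$ with invertible diagonal entries, deciding whether (2) converges for all $\mathbf b$ and $\mathbf x^{(0)}$ is coNP-complete. This remains true for proper interval matrices whose entries are rational multiples of $1$, $[1,2]$ and $[-1,1]$.*

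**Proof.** Membership in coNP follows from (18). By Proposition 5.1, $\mathrm{CONV}(\{[-1,1],[2,1]\})$ is coNP-complete. Multiply every entry of an instance by $[1,2]$. This leaves the matrix (12) unchanged. The new entries have the required form, because $[1,2]\times[2,1]=2$ and $[1,2]\times[-1,1]=[-2,2]$. □

Thus, unless P = NP, no test running in polynomial time recognizes exactly the matrices for which (2) converges for all data. By (8), however, the ordinary spectral radius $\rho(|\mathbf C|)$ always determines $r$ within a factor of two.
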